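\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}_{t\in\mathcal{I}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\adt}{\boldsymbol{\alpha}_{\Delta t}}
\newcommand{\ah}{\widehat{\boldsymbol{\alpha}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\underline{u}}
\newcommand{\uF}{\underline{F}}

\title{Convergence of Parameter Inference with Learned Velocity Operators
by the Pythagorean Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for ID-ODE, the parameter
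inference method of Lin, Wong, Martin, Osher and Eckhardt. The method selects
the parameter whose learned velocity best matches the difference quotients of an
observed trajectory. When the true velocity is affine in the parameter, the
candidate velocities form a plane in $L^2$, and the Pythagorean theorem bounds
the distance from any parameter to the best one. Substituting the true parameter
in this bound gives convergence as the time step vanishes. Substituting the
inferred parameter gives convergence as the learning error vanishes. The loss is
never differentiated, so the network need not be smooth and its Jacobian need
not be accurate. We also reduce the consistency theorem for delay coordinates to
one use of the chain rule.
\end{abstract}

\section{Introduction}

A recorded trajectory carries information about the parameters of the system
that produced it, and a direct way to extract this information is to compare
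velocities. Take for instance the predator-prey model
\begin{equation*}
\begin{split}
\dot x_1 &= \alpha_1 x_1-\alpha_2 x_1x_2,\\
\dot x_2 &= \alpha_3 x_1x_2-\alpha_4 x_2 .
\end{split}
\end{equation*}
The right-hand side is nonlinear in the state but linear in
$(\alpha_1,\dots,\alpha_4)$, so fitting it to difference quotients of the data
is a linear least squares problem. The ID-ODE method of Lin, Wong, Martin, Osher
and Eckhardt \cite{lin} carries out this fit when the right-hand side is
unknown, by putting a trained neural network in its place.

The main theoretical result of \cite{lin} is that the method converges for
systems that are affine in their parameters. It has two parts: the error caused
by the time step tends to zero \cite[Theorem 1, Corollary 2]{lin}, and so does
the error caused by the network \cite[Theorem 3]{lin}. The proof there solves
the normal equations of the exact loss, differentiates the learned loss, and
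estimates the terms by which the two sets of equations differ. This requires a
smooth network whose Jacobian is accurate as well as its values.

In this work, we obtain both parts from one inequality. Let $D(\al)$ be the
square root of the exact loss, $\adt$ its minimizer, and $r$ its minimum. The
Pythagorean theorem gives a constant $\sigma>0$ with
\begin{equation*}
\sigma^2|\al-\adt|^2\le D(\al)^2-r^2\qquad\text{for all }\al .
\end{equation*}
At the true parameter, $D$ is the error of a difference quotient. At the
parameter inferred by a network of accuracy $\eps$, the triangle inequality
gives $D\le r+2\eps$. These two substitutions are the whole proof. For the time
step alone the original argument is already short, and the gain is that no
separate argument is needed. For the network, the perturbation analysis
disappears, along with the hypotheses that supported it.

The remaining theorem of that paper says that passing to delay coordinates
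preserves the minimizers \cite[Theorem 5]{lin}. Its proof uses a lemma on flows
and uniqueness of solutions. We prove it with neither.

We review earlier arguments in Related Works (Section \ref{sec:related}) and fix
the setting in Methods (Section \ref{sec:methods}). The results are stated in
the Analysis (Section \ref{sec:analysis}), and the Examples (Section
\ref{sec:examples}) show their limits. All proofs are in Appendix
\ref{sec:proofs}; they use no result of \cite{lin} or of the works discussed
next.

\section{Related Works}
\label{sec:related}

Estimating parameters by matching derivatives goes back at least to Varah
\cite{varah}. For a known vector field and noisy data, consistency and rates are
established in \cite{brunel,gugushvili}. Systems linear in the parameters are
treated in \cite{dattner}, where identifiability is characterized by a
nonsingular Gram matrix.

Apart from \cite{lin}, the closest argument we know is that of Brunel
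\cite[Proposition 2.1]{brunel}. He also works with the unsquared loss and
controls its perturbation by the triangle inequality. He then assumes that the
minimum is well separated and applies the consistency theorem for M-estimators
\cite[Theorem 5.7]{vdv}, which descends from Wald \cite{wald}. The comparison of
two minimizers in Section \ref{proof:velocity} is the usual step in that theory.
Here the Pythagorean theorem supplies the separation explicitly, so no limit
theorem is needed and the result comes with a bound.

In optimization, it is classical that quadratic growth makes minimizers stable,
at a square-root rate under uniform perturbations and at a linear rate under
Lipschitz ones \cite{attouch,bonnans}. The continuity of nearest points as the
target set varies is studied in \cite{daniel,penot}. We claim none of these
principles as new. Our contribution is the reduction of the theorems of
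\cite{lin} to their most elementary instance. The role of derivative accuracy
for stationary points of learned losses is analyzed in \cite{yao}, and appears
here in Proposition \ref{prop:linear}.

On the side of time series, delay reconstruction rests on \cite{takens}, and its
description as a change of coordinates is developed in \cite{casdagli}. Such
coordinates generally determine a system only up to conjugacy; see
\cite{botvinick} for a recent treatment. Section \ref{ex:delay} is a simple case
of this phenomenon.

\section{Methods}
\label{sec:methods}

Here we state the standing assumptions and express the inference loss as a
distance.

\subsection{The dynamical system}
\label{sec:system}

Fix $T,\delta>0$, let $\I=[0,T]$, and write $\E$ for the average over $\I$. We
observe a solution $\bx(t)\in\R^n$ of
\begin{equation*}
\dot\bx(t)=F(\bx(t),\al_0),\qquad t\in[0,T+\delta],
\end{equation*}
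and wish to recover $\al_0\in\R^m$. The field $F$ is smooth in the state. Hence
$\bx$ is twice continuously differentiable, and
$M=\max_{[0,T+\delta]}|\ddot\bx|$ is finite. Throughout, $|\cdot|$ is the
Euclidean norm or the associated operator norm.

Except in Section \ref{sec:delay}, we assume as in \cite{lin} that
\begin{equation*}
F(\bx,\al)=L_{\bx}\al+b_{\bx},
\qquad\text{and that}\qquad
G=\E\big[L_{\bx(t)}^\top L_{\bx(t)}\big]\ \text{ is invertible}.
\end{equation*}
The linear case is $b_{\bx}=0$. Since $G$ is positive semidefinite and
invertible, its least eigenvalue is $\sigma^2$ for some $\sigma>0$.

\subsection{The Inference Stage: The loss as a distance}

Give the continuous functions $\I\to\R^n$ the inner product
$\langle f,g\rangle=\E[f(t)\cdot g(t)]$ and its norm $\|\cdot\|$. For
$0<\Delta t<\delta$, the measured and the candidate velocities are the functions
\begin{equation*}
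\by(t)=\frac{\bx(t+\Delta t)-\bx(t)}{\Delta t},
\qquad
p(\al)(t)=F(\bx(t),\al).
\end{equation*}
The map $p$ is affine, and by the definition of $G$,
\begin{equation}\label{eq:gram}
\|p(\al)-p(\al')\|^2=(\al-\al')^\top G(\al-\al')\ge\sigma^2|\al-\al'|^2 .
\end{equation}
Let $F_\theta=F+e$ be a learned velocity, continuous in the state, and put
\begin{equation*}
D(\al)=\|\by-p(\al)\|,
\qquad
D_\theta(\al)=\|\by-p(\al)-e(\bx(\cdot),\al)\| .
\end{equation*}
The exact and learned losses of \cite{lin} are $D^2$ and $D_\theta^2$, which
have the same minimizers as $D$ and $D_\theta$.

\section{Analysis}
\label{sec:analysis}

Both parts of the convergence theorem come from the following fact, proved in
Section \ref{proof:lemma}.

\begin{lemma}\label{lem:pyth}
The function $D$ has a unique minimizer $\adt$ on $\R^m$, and no other local
minimizer. With $r=D(\adt)$,
\begin{equation}\label{eq:key}
\sigma^2|\al-\adt|^2\le D(\al)^2-r^2\qquad\text{for all }\al\in\R^m .
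\end{equation}
\end{lemma}

\subsection{Time-step error}

We begin with the exact velocity. The next statement contains both Theorem 1 and
Corollary 2 of \cite{lin}.

\begin{theorem}[Linear and affine]\label{thm:dt}
Under the assumptions of Section \ref{sec:system},
\begin{equation*}
|\adt-\al_0|\le\frac{M\Delta t}{2\sigma}.
\end{equation*}
In particular, $\adt\to\al_0$ as $\Delta t\to0$.
\end{theorem}

Section \ref{proof:dt} gives the proof. It amounts to setting $\al=\al_0$ in
\eqref{eq:key}.

\subsection{Velocity approximation error}

We now fix $\Delta t$ and minimize the learned loss over a set $A\subseteq\R^m$
on which
\begin{equation}\label{eq:uniform}
|e(\bx(t),\al)|\le\eps\qquad\text{for all }t\in\I,\ \al\in A .
\end{equation}

\begin{theorem}\label{thm:velocity}
Suppose that \eqref{eq:uniform} holds and $\adt\in A$. Then every minimizer
$\ah$ of $D_\theta$ over $A$ satisfies
\begin{equation*}
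|\ah-\adt|\le\frac{2\sqrt{\eps(r+\eps)}}{\sigma}.
\end{equation*}
In particular, $\ah\to\adt$ as $\eps\to0$.
\end{theorem}

The proof, in Section \ref{proof:velocity}, sets $\al=\ah$ in \eqref{eq:key}.
This gives Theorem 3 of \cite{lin}: the parameters there range over an open set
$A$, and by Lemma \ref{lem:pyth} a minimizer of $D$ over such a set is the point
$\adt$. That theorem also assumes that $A$ is bounded, that $F_\theta$ is
smooth, and that the Jacobian of $e$ in $\al$ is at most $\eps$. We use none of
these assumptions. In particular, Theorem \ref{thm:velocity} allows ReLU
networks, which are the ones used in the experiments of \cite{lin}.

Two complements follow; neither is used in the theorems above. The first shows
that the distance to the \emph{true} parameter is linear in both errors, again
with no condition on derivatives of $e$.

\begin{proposition}[Total error]\label{prop:total}
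Suppose that \eqref{eq:uniform} holds and $\al_0\in A$. Then every minimizer
$\ah$ of $D_\theta$ over $A$ satisfies
$|\ah-\al_0|\le(M\Delta t+2\eps)/\sigma$.
\end{proposition}

Taking $e=0$ gives convergence as $\Delta t\to0$ when the exact loss is
minimized over an arbitrary set containing $\al_0$.

The second complement concerns what the Jacobian hypothesis is good for. The
proof in \cite{lin} yields more than is stated there: it gives the rate
$O(\eps)$, applies to stationary points, and allows $\adt$ to be an
unconstrained minimizer lying outside $A$. All of this can be kept by running
its stationarity argument in a single direction.

\begin{proposition}[Linear rate]\label{prop:linear}
Let $A$ be open and $F_\theta$ smooth, and suppose that \eqref{eq:uniform} holds
with $\eps<\sigma$. Suppose also that $|\partial_{\al}e(\bx(t),\al)|\le\eps$ on
$\I\times A$. Then every stationary point $\ah\in A$ of $D_\theta^2$ satisfies
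\begin{equation*}
|\ah-\adt|\le\frac{\eps(\sigma+r+\eps)}{\sigma(\sigma-\eps)} .
\end{equation*}
\end{proposition}

Both propositions are proved in Section \ref{proof:props}.

\subsection{Consistency of the time delay solution}
\label{sec:delay}

In this subsection $F$ may depend on $\al\in A$ in any way, and $\al_0\in A$.
For a solution $\bx(t,\al)$ we observe only $u(t,\al)=h(\bx(t,\al))$, and form
\begin{equation*}
\uu(t,\al)=\big(u(t,\al),u(t-\tau,\al),\dots,u(t-(d-1)\tau,\al)\big).
\end{equation*}
As in \cite{lin}, we assume that a single smooth embedding $\Phi$ of the state
space satisfies $\Phi(\bx(t,\al))=\uu(t,\al)$ for all solutions and all
$\al\in A$. Being an embedding, $\Phi$ has an injective differential $J_\Phi$.
The delayed velocity is defined by
$\uF(\uu(t,\al),\al)=\frac{d}{dt}\uu(t,\al)$. We abbreviate
$\uu(t)=\uu(t,\al_0)$.

\begin{theorem}\label{thm:delay}
The two functions
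\begin{equation*}
\al\mapsto\E\big[|F(\bx(t),\al_0)-F(\bx(t),\al)|^2\big],
\qquad
\al\mapsto\E\big[|\uF(\uu(t),\al_0)-\uF(\uu(t),\al)|^2\big]
\end{equation*}
have the same minimizers over $A$.
\end{theorem}

This is Theorem 5 of \cite{lin}, and we prove it in Section \ref{proof:delay}.
The requirement that one $\Phi$ serve for every $\al$ is restrictive, because a
delay map is built from the flow. Section \ref{ex:delay} shows that it cannot be
dropped.

\section{Examples}
\label{sec:examples}

We test the results on two systems that can be solved by hand.

\subsection{The square root cannot be improved}

Take $F(\bx,\alpha)=(\alpha,2x_1)$, $A=(0,2)$, $\alpha_0=1$ and
$\bx(t)=(t,t^2)$. Then $D(\alpha)^2=(\alpha-1)^2+\Delta t^2$, so $\sigma=1$,
$\alpha_{\Delta t}=1$ and $r=\Delta t$. Let $0<\eps<r$ be small enough that
$s=\sqrt{\eps r}<1/2$. Choose a smooth $\psi:\R\to[0,1]$ that vanishes outside
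$K=[1+s/2,\,1+2s]$ and has $\psi(1+s)=1$. The error $e=(0,\eps\psi(\alpha))$
satisfies \eqref{eq:uniform}, and
\begin{equation*}
D_\theta(\alpha)^2=(\alpha-1)^2+(r-\eps\psi(\alpha))^2 .
\end{equation*}
This is at least $r^2$ outside $K$, and equals $r^2-\eps(r-\eps)<r^2$ at $1+s$.
So minimizers exist and all lie in $K$, at distance at least
$\frac12\sqrt{\eps r}$ from $\alpha_{\Delta t}$. Thus Theorem
\ref{thm:velocity} has the best order in $\eps$ that its hypotheses allow.

\subsection{A delay map that depends on the parameter}
\label{ex:delay}

Take $\dot x_1=ax_2$, $\dot x_2=-bx_1$ with $a,b\in(1/2,2)$, and let $u=x_1$,
$\tau=1$, $d=2$. With $\omega=\sqrt{ab}$ we have $\ddot u=-\omega^2u$ and
$\sin\omega\ne0$. The delay map and the delayed velocity are
\begin{equation*}
\Phi_{a,b}(\bx)=\Big(x_1,\ x_1\cos\omega-\frac{a}{\omega}x_2\sin\omega\Big),
\qquad
\uF=\frac{\omega}{\sin\omega}
\big(\uu_1\cos\omega-\uu_2,\ \uu_1-\uu_2\cos\omega\big).
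\end{equation*}
Each $\Phi_{a,b}$ is a linear isomorphism, but $\uF$ depends only on the product
$ab$. For $\al_0=(1,1)$ and $\bx(t)=(\sin t,\cos t)$, the delayed loss therefore
vanishes whenever $ab=1$. The full-state loss is
$(a-1)^2\,\E[\cos^2t]+(b-1)^2\,\E[\sin^2t]$, which vanishes only at $(1,1)$.
Hence Theorem \ref{thm:delay} does not extend to embeddings that vary with
$\al$.

\section{Conclusion}

For systems affine in their parameters, the convergence of ID-ODE follows from
the Pythagorean theorem and the triangle inequality. Uniform accuracy of the
learned velocity is enough for global minimizers. Accuracy of its Jacobian
serves to improve the rate and to control other stationary points. The
consistency of the time delay solution follows from the chain rule, provided the
embedding is common to all parameters.

\appendix

\section{Proof of Theorems}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:pyth}}
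\label{proof:lemma}

\begin{proof}
Let $p(\adt)$ be the foot of the perpendicular from $\by$ to the
finite-dimensional affine subspace $p(\R^m)$. By the Pythagorean theorem,
\begin{equation*}
D(\al)^2=r^2+\|p(\al)-p(\adt)\|^2 .
\end{equation*}
With \eqref{eq:gram}, this gives \eqref{eq:key} and shows that $D$ strictly
decreases along the segment from any other point to $\adt$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dt}}
\label{proof:dt}

\begin{proof}
Since $p(\al_0)=\dot\bx$, Taylor's theorem gives
$D(\al_0)=\|\by-\dot\bx\|\le M\Delta t/2$. Put $\al=\al_0$ in \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:velocity}}
\label{proof:velocity}

\begin{proof}
The triangle inequality gives $|D-D_\theta|\le\eps$ on $A$, so
\begin{equation}\label{eq:compare}
D(\ah)\le D_\theta(\ah)+\eps\le D_\theta(\al)+\eps\le D(\al)+2\eps
\qquad\text{for all }\al\in A .
\end{equation}
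In particular $D(\ah)\le r+2\eps$, and \eqref{eq:key} gives
$\sigma^2|\ah-\adt|^2\le(r+2\eps)^2-r^2=4\eps(r+\eps)$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:total} and \ref{prop:linear}}
\label{proof:props}

\begin{proof}[Proof of Proposition \ref{prop:total}]
The comparison \eqref{eq:compare} did not use $\adt\in A$. Apply it with
$\al=\al_0$ and use \eqref{eq:gram}:
\begin{equation*}
\sigma|\ah-\al_0|\le\|p(\ah)-p(\al_0)\|\le D(\ah)+D(\al_0)
\le2D(\al_0)+2\eps\le M\Delta t+2\eps. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Put $v=\adt-\ah$ and $w=p(\adt)-p(\ah)$, so that $\sigma|v|\le\|w\|$. We may
assume $w\ne0$. The residual at $\ah$ is
\begin{equation*}
\rho=(\by-p(\adt))+w-e(\bx(\cdot),\ah),
\end{equation*}
where the first term has norm $r$ and is orthogonal to $w$. The derivative of
$D_\theta^2$ at $\ah$ in the direction $v$ vanishes, which says that
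$\langle\rho,\,w+\partial_{\al}e(\bx(\cdot),\ah)v\rangle=0$. Therefore
\begin{equation*}
\|w\|^2-\eps\|w\|\le\langle\rho,w\rangle\le\eps|v|\,\|\rho\|
\le\frac{\eps}{\sigma}\|w\|\,(r+\|w\|+\eps).
\end{equation*}
Dividing by $\|w\|$ gives $(\sigma-\eps)\|w\|\le\eps(\sigma+r+\eps)$, and the
claim follows from $\sigma|v|\le\|w\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:delay}}
\label{proof:delay}

\begin{proof}
The chain rule, applied along the solution with parameter $\al$ through a state
$\bz$, gives $\uF(\Phi(\bz),\al)=J_\Phi(\bz)F(\bz,\al)$. At $\bz=\bx(t)$ we get
\begin{equation*}
\uF(\uu(t),\al_0)-\uF(\uu(t),\al)
=J_\Phi(\bx(t))\big(F(\bx(t),\al_0)-F(\bx(t),\al)\big).
\end{equation*}
As $J_\Phi$ is injective, the two integrands vanish at the same times, so the
two losses have the same zeros. Both losses are nonnegative and vanish at
$\al_0$, so their zeros are exactly their minimizers.
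\end{proof}

\end{document}
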